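# Personalized Differential Privacy for Piecewise-Linear Models: Nearly Optimal Rates from Ridge Regression to ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized differential privacy (DP) lets every data point choose its own privacy budget. Existing accuracy guarantees are tailored to particular convex problems, such as mean estimation and Ridge regression. We give one algorithm for every loss that can be computed from $d$ parameters by $k$ rounds of linear comparisons. This family includes linear regression with clipped predictions, multiclass linear classifiers, polytopes, threshold networks and two-layer ReLU networks.

On every dataset and for all budgets $\varepsilon_i\le 1$, the algorithm minimizes the budget-weighted average loss up to an additive $\tilde O(dk/\sum_i\varepsilon_i)$. No convexity, realizability or distributional assumption is needed, and the scale and precision of the parameters enter only through a double logarithm. For i.i.d. data we determine the minimax excess risk of this family for every profile of budgets: up to logarithmic factors, it is the solution $\alpha$ of $\alpha\sum_i\min(\varepsilon_i,\alpha)=dk$. The algorithm satisfies approximate DP and is not computationally efficient.

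## 1 Introduction

Models trained on medical, financial or behavioral records can reveal those records. Differential privacy [10] limits this leakage through a parameter $\varepsilon$. People differ in how much protection they want, and personalized DP [2, 14] therefore gives each data point its own budget $\varepsilon_i$.

Acharya, Boenisch, Naidu and Ziani [1] showed how to use such budgets in Ridge regression. They weight point $i$ in proportion to $\varepsilon_i$ and perturb the minimizer. They also point out that such re-weightings usually have to be designed anew for each task. Cyffers and Ziani [9] note that optimal personalized estimators have not been characterized even for linear regression.

Part of the difficulty is present even with equal budgets. Without privacy, the sample cost of a piecewise-linear model depends on its number of parameters, and not on their size or precision [13]. With privacy, the generic method pays for every bit of every parameter [17]. For a single halfspace over the Boolean cube, this already turns $d$ into $d^2$.

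We show that this overhead can be avoided for the whole family of piecewise-linear models, with arbitrary budgets. Our contributions are the following:

- We give a single re-weighting algorithm for all such models (Section 3, Algorithm 1) and prove that it is private (Section 3.1).
- We prove that its error is nearly linear in the number of parameters and only logarithmic in the number of comparisons per round (Section 3.2).
- We prove a lower bound that matches, up to logarithms, for every profile of budgets (Section 3.2).
- We derive consequences for regression, classification and neural networks, and quantify the value of personalization for them (Section 4).

## 2 Preliminaries and Related Work

**Personalized Privacy.** Two datasets are *$i$-neighbors* if they agree outside record $i$. As in [1], the budgets are public.

**Definition 2.1.** An algorithm $\mathcal M$ is *$(\varepsilon_i,\delta)$-DP with respect to record $i$* if, for all $i$-neighbors $S,S'$ and all events $E$,
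$$\Pr[\mathcal M(S)\in E]\le e^{\varepsilon_i}\Pr[\mathcal M(S')\in E]+\delta .$$

Standard DP is the case of equal budgets. The main techniques for personalization are sampling [14] and sensitivity pre-processing [1, 2]. For mean estimation, the best weights are the budgets clipped at a common level [8]. We use weights of the same form.

**Private Empirical Risk Minimization.** Guarantees for private regression typically depend polynomially on norm bounds [1, 23] or require bounded leverage [6]. For non-convex losses, the central example is halfspaces over a grid $[X]^d$. Pure DP requires $\Theta(d^2\log X)$ samples [11]. Approximate DP allows $\tilde O(d^{2.5})\,2^{O(\log^*X)}$ samples [15], improving on [4], or $\tilde O(d^{5.5}\log^*X)$ samples [20]. See [16] for recent work on this question. Some dependence on $X$ is necessary even for $d=1$ [3, 7]. Moran and Yan [19] learn any class with a number of samples nearly linear in its Littlestone dimension. For halfspaces that dimension is $\Theta(d^2\log X)$.

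**Techniques We Build On.** Our algorithm is an exponential mechanism [18] with a data-dependent base measure. That measure comes from the Hessian of the logarithmic barrier, as in Vaidya's volumetric method [22]. Re-weighting vectors to balance their leverage goes back to Forster [12], and leverage control is used for private estimation in [5, 6]. Our proof also uses three classical devices: leverage-score sampling, region growing, and a Peierls argument, which shows that bad states are rare by mapping them to much more likely states.

## 3 Algorithms and Guarantees for Personalized Privacy in Piecewise-Linear Models

**Our Setup.** A *test* asks whether $g(\theta)=a^\top\theta-b\ge0$. We normalize $\|a\|=1$.

**Definition 3.1.** A function $\ell:\mathbb R^d\to[0,1]$ is a *$(k,m)$-loss* if it can be computed in $k$ rounds of at most $m$ tests each. The tests of a round may depend arbitrarily on the outcomes of earlier rounds. The value of $\ell$ is an arbitrary function of all the outcomes.

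Each record $i\in[n]$ specifies a $(k,m)$-loss $\ell_i$, together with the procedure that computes it. For example, a two-layer ReLU network finds its active units in one round. In a second round it compares its output with a grid of values.

Given public weights $0\le w_i\le\min(\varepsilon_i,1)$, we want to minimize $L(\theta)=\sum_i w_i\ell_i(\theta)$. Fix public scales $0<\rho\le B$. Our benchmark is
$$\mathrm{OPT}(f)=\inf_{\|\theta\|\le B}\ \sup_{\|\theta'-\theta\|\le\rho}f(\theta').$$

**Remark 3.2 (Choosing the scales).** Our bounds depend on $\log\log(B/\rho)$, so $B/\rho=2^{\mathrm{poly}(n,d)}$ costs only a constant factor. Suppose all tests have $b$-bit integer coefficients before normalization. By Cramer's rule, a choice with $\log(B/\rho)=O(d(b+\log 2d))$ places a ball of radius $\rho$, centered within distance $B$ of the origin, in every open cell of their arrangement. We then compete with every $\theta$ at which no test vanishes.

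**Our Main Algorithm.** The usual exponential mechanism fails because the best cell can have a tiny volume. Multiplying its density by the square root of the determinant of the barrier Hessian gives every cell substantial mass. That measure is not private, since it concentrates along individual records' hyperplanes. We therefore re-weight a second time: at each $\theta$, a convex program lowers the weight of records with high leverage.

For a sufficiently large absolute constant $C$, set
$$h=C\Big(k\log(2dm)+\log\frac{2n}{\delta}+\log\log\frac{4B}{\rho}\Big),\qquad \Lambda=\lceil C\log 2d\rceil,$$
$$U=\Lambda^{11}h,\qquad \beta=\Lambda^{-3},\qquad Q=nkm,\qquad \tau=\frac{\rho/B}{8dQ\,2^{km}} .$$

---

**Algorithm 1: Personalized-DP Barrier Volume Sampling (PDP-BV)**

**Inputs:** losses $\ell_i$; weights $w_i$; $\delta\in(0,1)$; scales $B,\rho$. **Output:** private estimator $\hat\theta$.

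1. Choose units in which $B=1$. Discard the records with $w_i<1/n$.
2. Split each remaining record $i$ into $Q$ *copies* of weight $w_i/Q$. At a point $\theta$, copy number $c\in[Q]$ runs the record's procedure, but *halts* after the first round containing a test with $|g(\theta)|\le\tau(1+c/Q)$. Its loss is $1$ if it halts in this way, and $\ell_i(\theta)$ otherwise. Let $\tilde L(\theta)$ be the weighted sum of these losses.
3. For each copy $j$, let $\eta_j$ be its weight divided by $U^2$, and let
$$H_j(\theta)=\sum_{\text{tests performed by }j\text{ at }\theta}\frac{aa^\top}{s^2},\qquad s=\max(|g(\theta)|,\tau).$$
4. Define
$$F_\theta(v)=\log\det\Big(I+\sum_je^{-v_j}H_j(\theta)\Big)+\frac12\sum_j\eta_jv_j^2 .$$
5. Return $\hat\theta$ drawn with density proportional to
$$W(\theta)=\exp\Big(\tfrac12\min_vF_\theta(v)-\beta\tilde L(\theta)-\|\theta\|\Big).$$

---

The copies only serve to smooth the cut-off at distance $\tau$.

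### 3.1 Privacy Guarantees

**Theorem 3.3.** Algorithm 1 is $(\varepsilon_i,\delta)$-DP with respect to record $i$, for every $i\in[n]$.

*Proof Sketch.* The full proof is in Appendix A.1. Let $v^*(\theta)$ minimize $F_\theta$. Where $\max_jv_j^*\le U$, the derivative of $\log W$ in any $w_i$ is bounded by a constant. So it suffices to show that the other points, which we call *bad*, are rare.

From a bad point we construct a Gaussian step that spreads leverage over more records. Strong convexity of $F_\theta$ shows that the step gains probability mass. We then show that the step can be reversed from a short description, so few bad points lead to the same place. The gain and the length of the description are both proportional to the number of directions affected, which may be far smaller than $d$. The gain has the larger coefficient. ∎

### 3.2 Accuracy Guarantees

We write $\tilde O$ to hide polylogarithmic factors in $n,d,m,1/\delta$ and one factor of $\log\log(4B/\rho)$. Proofs are in Appendix A.2.

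**Theorem 3.4 (Empirical loss).** For every dataset and every $p\in(0,1)$, with probability at least $1-p$,
$$L(\hat\theta)\le\mathrm{OPT}(L)+1+2dh\Lambda^{14}+\Lambda^3\log(1/p).$$
For constant $p$, the excess loss is $\tilde O(dk)$.

Now let the records be i.i.d., with risk $R(\theta)=\mathbb E\,\ell_i(\theta)$. For budgets $\varepsilon_i\in(0,\infty]$ and $V\geq 1$, define
$$\alpha(V)=\max\Big\{\alpha\in(0,1]:\ \alpha\sum_i\min(\varepsilon_i,\alpha)\le V\Big\}.$$

**Theorem 3.5 (Population risk).** For any nonzero choice of weights,
$$\mathbb E\,R(\hat\theta)-\mathrm{OPT}(R)\le O\left(\frac{\|w\|_2\sqrt{dk\log(2nm)}+dh\Lambda^{14}}{\|w\|_1}\right).$$
With $w_i=\min(\varepsilon_i,\alpha(dk))$, the expected excess risk is $\tilde O(\alpha(dk))$.

**Theorem 3.6 (Lower bound).** Consider a class of binary classifiers that shatters $V$ points, and let $\delta\le1/n$. Every algorithm that is $(\varepsilon_i,\delta)$-DP with respect to each record $i$ has expected excess risk at least $\alpha(V)/80$ on some distribution supported on those points.

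The bounds match. Consider the classifier that maps $(l,t)\in[d]\times[k]$ to the $t$-th binary digit of $\theta_l\in[0,1]$, found by bisection. It has a $(k,1)$-loss and shatters $dk$ points. Each labeling is realized on a ball of radius $2^{-k-2}$ whose center has norm at most $\sqrt d$. Hence, after rescaling, $\alpha(dk)$ is the minimax rate for $(k,m)$-losses up to the hidden factors, whenever $B/\rho\ge2^{k+2}\sqrt d$.

In Theorem 3.5, the first term is the sampling error of a weighted average and the second is the cost of privacy. Clipping the budgets at $\alpha(dk)$ balances them. In particular, a budget larger than the target error is as useful as a public record, up to logarithms.

## 4 Applications

The table lists some models covered by our theorems, on $q$ input features. A bounded Lipschitz loss of a real-valued prediction is handled by clipping the prediction and rounding to accuracy $1/n$. This only increases $m$.

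| Model | Parameters $d$ | Rounds $k$ |
|---|---|---|
| Clipped linear regression; halfspaces | $q$ | 1 |
| Linear classifier with $c$ classes | $cq$ | 1 |
| Any fixed Boolean function of $c$ halfspaces | $cq$ | 1 |
| Two-layer ReLU network of width $c$, both layers trained | $2cq$ | 2 |
| Threshold network | number of weights | depth |
| One trained layer in an otherwise fixed ReLU network | weights in that layer | depth |

For the fourth row, absorb the magnitudes of the output weights into the first layer, and use $c$ units of each sign. If a person contributes many examples, their tests run in parallel, so protecting all of them together costs only a logarithm.

### 4.1 Improvements over Standard Differential Privacy

With a common budget $\varepsilon\le1$, Theorem 3.5 gives excess risk
$$\tilde O\Big(\sqrt{dk/n}+dk/(n\varepsilon)\Big).$$
For halfspaces on $[X]^d$ at constant accuracy, this means $\tilde O(d)$ samples, even in the agnostic case. The bounds of [15, 20] have exponents $2.5$ and $5.5$. They remain better for extremely large $X$, since we pay $\log\log X$ where they pay a function of $\log^*X$.

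Enforcing the smallest budget for everyone costs $dk/(n\min_i\varepsilon_i)$, which can be far larger than $\alpha(dk)$. A well-chosen threshold does much better. Let $\alpha=\alpha(dk)<1$, and sort the weights $w_i=\min(\varepsilon_i,\alpha)$ in decreasing order. As in [9],
$$\sum_iw_i\le(1+\log n)\max_t\,t\,w_t .$$
So for the best $t$, keeping the first $t$ records and giving all of them the smallest of their budgets yields a rate of at most $(1+\log n)\alpha$. Cyffers and Ziani conjectured that the gains of personalization over thresholding stay limited beyond mean estimation. This confirms it, up to logarithms, for the minimax risk of piecewise-linear models.

### 4.2 Comparison to Acharya et al.

Let $x_i\in[0,1]^d$, $|y_i|\le1$, $\varepsilon_i\le1$ and $\lambda\le1$. Let $\bar\theta$ be the Ridge solution with the weights $\bar w_i=\varepsilon_i/\sum_l\varepsilon_l$ of [1]. Their output perturbation adds noise of norm about $d^2\lambda^{-3/2}/\sum_i\varepsilon_i$.

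Let $\mathrm{clip}$ denote projection onto $[-1,1]$. Apply Theorem 3.4 to $(y_i-\mathrm{clip}(x_i^\top\theta))^2/4$, rounded up to a multiple of $1/n$. This is a $(1,O(n))$-loss. Take $w_i=\varepsilon_i$, $B=\lambda^{-1/2}\ge\|\bar\theta\|$ and $\rho=1/(n\sqrt d)$. Rounding and moving by $\rho$ add at most $2$ to $L$. Hence
$$\mathbb E\sum_i\bar w_i\big(y_i-\mathrm{clip}(x_i^\top\hat\theta)\big)^2\le\sum_i\bar w_i(y_i-x_i^\top\bar\theta)^2+\tilde O\Big(\frac d{\sum_i\varepsilon_i}\Big).$$
The regularization now enters only through $\log\log(1/\lambda)$, so privacy no longer forces a large regularization bias. The method of [1] keeps its own advantages: it is fast, it has $\delta=0$, and it is preferable for fixed $\lambda$ and very large $\sum_i\varepsilon_i$.

## 5 Conclusion and Future Work

Re-weighting records by both budget and leverage gives nearly optimal personalized learning for the family of piecewise-linear models. Our guarantees are statistical. We have no polynomial-time sampler, and we did not optimize the logarithmic factors. Two questions remain open. Can $\log\log(B/\rho)$ be reduced to $\log^*(B/\rho)$ while keeping the error nearly linear in $d$? Do the results extend to polynomial tests, which would cover deep ReLU networks with all layers trained?

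## A Proof of Main Results

### A.1 Full Proof of Theorem 3.3

**Preliminaries.** Put $\kappa=\Lambda^8$ and $\sigma=\kappa h=U/\Lambda^3$, so that $\beta=\sigma/U$. For large $C$, each of
$$n,\quad d,\quad Q,\quad U,\quad 1/\delta,\quad (dm+1)^k,\quad \log(1/\tau)$$
is at most $e^{h/100}$. We use this without comment. Constants in $O(\cdot)$ in this subsection do not depend on $C$.

We allow record weights anywhere in $[e^{-h/5},1]$, so that $e^{-h/4}\le\eta_j\le U^{-2}$. Write $H=\sum_jH_j$. For a set $D$ of copies, let
$$r(D)=1+U\sum_{j\in D}\eta_j .$$
We write $X\approx_tY$ if $e^{-t}Y\preceq X\preceq e^tY$, and $\varphi_N$ for the density of $\mathcal N(0,N^{-1})$. We use three standard facts.

**(F1)** Any $t$ tests have at most $(t+1)^r$ joint outcomes on an $r$-dimensional affine space.

**(F2)** (Matrix Chernoff [21, Theorem 1.1].) Let $0\preceq X_l\preceq I/\kappa$ be independent $d\times d$ matrices with $\sum_l\mathbb EX_l=I$. For $t\in[0,1]$, we have $\Pr[\|\sum_lX_l-I\|>t]\le2de^{-\kappa t^2/3}$.

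**(F3)** Let $G_0\succ0$, $G_j\succeq0$, $c_j>0$ and $M(v)=G_0+\sum_je^{-v_j}G_j$. By Cauchy–Binet, $\det M(v)$ is a polynomial in the $e^{-v_j}$ with nonnegative coefficients, so $\log\det M(v)$ is convex. The unique minimizer of $\log\det M(v)+\frac12\sum_jc_jv_j^2$ is therefore characterized by
$$c_jv_je^{v_j}=\operatorname{tr}\big(M(v)^{-1}G_j\big).$$
It satisfies $v\ge0$ and $\sum_jc_jv_j\le d$.

**Bounding the barrier volume.**

**Lemma A.1.** For every $N\succeq I$ and every $\theta'$,
$$\int\varphi_N(\theta-\theta')\,\det\big(I+e^{-2h}N^{-1}H(\theta)\big)^{1/2}\,d\theta\le e .$$

*Proof.* Write $\theta=\theta'+N^{-1/2}z$ with $z$ standard Gaussian. Let $Y$ have one row for each pair of a copy and a position in its list of tests. The row is $N^{-1/2}a/s$ if a test is performed in that position, and zero otherwise. There are at most $Q^2$ rows. By Cauchy–Binet,
$$\det(I+e^{-2h}Y^\top Y)^{1/2}\le\sum_{r=0}^d e^{-hr}\sum_{|J|=|K|=r}|\det Y_{J,K}| .$$

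Fix rows $J$, columns $K$, and the coordinates of $z$ outside $K$. Applying (F1) round by round, the at most $r$ records involved have at most $(dm+1)^{kr}$ joint outcomes. Each outcome fixes the affine functions $g_l$, $l\in J$.

Fix one outcome, and tile $\mathbb R^K$ by unit cubes. On each cube, every $g_l$ ranges over an interval of length at most $\sqrt d$. Changing variables to $(g_l)_{l\in J}$ bounds the Lebesgue integral of $|\det Y_{J,K}|$ over the part of the cube with this outcome by $(2+2\log(\sqrt d/\tau))^r$. If the change of variables is singular, the integrand is zero. The suprema of the Gaussian density over the cubes sum to at most $2^r$. Hence
$$\mathbb E|\det Y_{J,K}|\le\Gamma^r,\qquad \Gamma=4(dm+1)^k\big(1+\log(\sqrt d/\tau)\big).$$
There are at most $(Q^2d)^r/r!$ pairs $(J,K)$, and $Q^2d\,\Gamma\le e^h$. Summing over $r$ proves the lemma. ∎

Taking $v=0$ gives $e^{\frac12\min F_\theta}\le e^{hd}\det(I+e^{-2h}H)^{1/2}$. By Jensen's inequality, $e^{-\|\theta\|}\le e^{\sqrt d}\int e^{-\|\theta'\|}\varphi_I(\theta-\theta')\,d\theta'$. Also $\int e^{-\|\theta'\|}d\theta'\le(2d)^d$. Lemma A.1 with $N=I$ now yields
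$$\int e^{\frac12\min F_\theta-\|\theta\|}\,d\theta\le e^{2hd}.\tag{1}$$
In particular, $Z=\int W$ is finite.

**Moving to a balanced point.** Call copy number $c$ of a record *fragile* at $\theta$ if it performs a test with
$$\big||g(\theta)|-\tau(1+c/Q)\big|<\tau/(2Q).$$
The records perform at most $Q$ tests at $\theta$, and each test makes at most one copy fragile. So the fragile copies have total weight at most $1$.

**Lemma A.2.** For every $\theta$ and $u\in[1,U]$, there are a set $D$ of copies, numbers $v'_j\in[0,u]$ and matrices $H'_j$ with the following properties. Write $M'=I+\sum_je^{-v'_j}H'_j$.

1. $H'_j$ is obtained from $H_j(\theta)$ by multiplying its terms by coefficients in $[0,1]$. For $j\notin D$, $H'_j=H_j(\theta)$.
2. $\eta_jv'_je^{v'_j}=\operatorname{tr}(M'^{-1}H'_j)$ for all $j$, and $v'_j=u$ for all non-fragile $j\in D$.

Call $\zeta$ *safe* if $\|\zeta\|\le1$ and $(a^\top\zeta)^2\le e^{-u-2h}a^\top M'^{-1}a$ for every test performed at $\theta$.

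3. If $N\succeq e^{u+3h}M'$, then $\zeta\sim\mathcal N(0,N^{-1})$ is safe with probability at least $3/4$.
4. If $\zeta$ is safe, each test with a positive coefficient in $H'_j$ is performed by $j$ at $\theta+\zeta$, in the same position. For $j\notin D$, $H_j(\theta+\zeta)\approx_{3e^{-h}}H_j(\theta)$. Moreover,
$$\log W(\theta+\zeta)\ge\tfrac12\log\det M'+\tfrac14\sum_j\eta_jv_j'^2-\beta\tilde L(\theta)-\|\theta\|-\sigma r(D)-2.\tag{2}$$

*Proof.* We define a map on the compact convex set $\{M: I\preceq M\preceq I+H(\theta)\}$. For a fragile copy, set $H'_j=0$ and $v'_j=0$. For any other copy, list its tests in order of rounds, and put $x_l=a_l^\top M^{-1}a_l/s_l^2>0$. Give test $l$ the coefficient
$$\gamma_l=\min\Big\{1,\ \frac{\big(\eta_jue^u-\sum_{l'<l}x_{l'}\big)_+}{x_l}\Big\}.$$
Thus we keep an initial segment of the tests, the last one fractionally, and
$$\operatorname{tr}(M^{-1}H'_j)=\min\Big\{\sum_lx_l,\ \eta_jue^u\Big\}.$$
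Define $v'_j\in[0,u]$ by $\eta_jv'_je^{v'_j}=\operatorname{tr}(M^{-1}H'_j)$.

The map $M\mapsto I+\sum_je^{-v'_j}H'_j$ is continuous and preserves the set. By Brouwer's theorem it has a fixed point $M'$. Let $D$ consist of the fragile copies and those with some $\gamma_l<1$. This gives (1) and (2) of the statement. Item 3 follows from Markov's inequality and a union bound over $\|\zeta\|$ and the at most $Q$ tests.

For item 4, let $\xi=e^{-h}$ and let $j$ be non-fragile. Since $\gamma_lx_l\le\eta_jue^u\le e^u$, a safe $\zeta$ satisfies
$$\sqrt{\gamma_l}\,|a_l^\top\zeta|\le\xi s_l .$$
Suppose $\gamma_l=1$. If $|g_l(\theta)|\le3\tau$, then $g_l$ moves by less than $\tau/(2Q)$. Otherwise $|g_l|$ stays above $2\tau$. In both cases, whether the test causes a halt is unchanged. If it causes no halt, its sign is unchanged too.

A test with $\gamma_l>0$ is preceded only by tests with coefficient $1$, so it is still performed. Its new value of $s$ is at most $(1+\xi)s_l/\sqrt{\gamma_l}$. Hence $H_j(\theta+\zeta)\succeq(1+\xi)^{-2}H'_j$, which also holds trivially for fragile $j$. For $j\notin D$, the tests and the loss are unchanged, and each $s_l$ changes by a factor in $[1-\xi,1+\xi]$.

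By item 2 and (F3), $v'$ minimizes the version of $F$ built from the $H'_j$. Therefore
$$\min F_{\theta+\zeta}\ge\log\det M'+\tfrac12\sum_j\eta_jv_j'^2-2d\xi .$$
Only copies in $D$ can change their loss, so $\beta\tilde L$ grows by at most $\beta U^2\sum_{j\in D}\eta_j\le\sigma r(D)$. Inequality (2) follows. ∎

**The gain from strong convexity.** Let $\Delta=U/(4\Lambda)$ and $\mathcal U=\{U-(2l+1)\Delta:0\le l<\Lambda\}$. Recall that $\theta$ is *bad* if the minimizer $v^*$ of $F_\theta$ has a coordinate above $U$.

**Lemma A.3.** If $\theta$ is bad, there is $u^+\in\mathcal U$ with the following property. For every set $D$ and every vector $v\le u^+$ that equals $u^+$ on $D$,
$$F_\theta(v)-F_\theta(v^*)\ge\Lambda\sigma\, r(D)/608 .$$

*Proof.* Let $\nu(t)=r(\{j:v^*_j>t\})$. By (F3), $1\le\nu(U)\le\nu(U/2)\le1+2d<2^\Lambda$. So some $u^+\in\mathcal U$ satisfies
$$\nu(u^+-\Delta)\le2\nu(u^++\Delta).$$

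Let $G=F_\theta(v)-F_\theta(v^*)$, $f_j=v_j^*-v_j$ and $f_0=0$. Let $M$ be the matrix in $F_\theta(v^*)$. Put $P_0=M^{-1}$ and $P_j=e^{-v_j^*}M^{-1/2}H_jM^{-1/2}$. These matrices sum to $I$, and $\operatorname{tr}P_j=\eta_jv^*_j$ for $j\ne0$.

Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\sum_{j\ge0}e^{f_j}P_j$. For each $l$, the numbers $\pi_{lj}=e_l^\top P_je_l$ form a probability distribution on $j$. Write $\mathbb E_l$ for its expectation. Expanding $F_\theta$ gives
$$G=\sum_{l=1}^d\big(\log\mathbb E_le^{f}-\mathbb E_lf\big)+\frac12\sum_j\eta_jf_j^2 .\tag{3}$$
Every term is nonnegative.

We first show that $G\ge\Delta^2/(16U)$. Take $j$ with $v^*_j>U$. Then $f_j\ge\Delta$, and $\pi_{lj}\ge\eta_j/d\ge e^{-h}$ for some $l$. Thus $\log\mathbb E_le^f\ge\Delta-h\ge3\Delta/4$. If $\mathbb E_lf\le\Delta/2$, then $G\ge\Delta/4$, which suffices. Otherwise, use that $\pi_{lj'}\le\eta_{j'}v^*_{j'}\le\eta_{j'}(U+(f_{j'})_+)$ for every copy $j'$. The function $t^2/(U+t)$ is convex and increasing for $t\geq 0$, so
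$$2G\ge\mathbb E_l\frac{f_+^2}{U+f_+}\ge\frac{(\Delta/2)^2}{2U}.$$

Next, $|f_j|\ge\Delta$ whenever $v^*_j>u^++\Delta$, and whenever $j\in D$ and $v^*_j\le u^+-\Delta$. By (3), the $\eta_j$ sum to at most $2G/\Delta^2$ on each of these two sets. Hence
$$r(D)\le\nu(u^+-\Delta)+\frac{2GU}{\Delta^2}\le2+\frac{6GU}{\Delta^2}\le\frac{38\,GU}{\Delta^2}.$$
Finally, $\Delta^2/U=\Lambda\sigma/16$. ∎

**Reversing the move.** We now recover $M'$ approximately from the endpoint $\theta+\zeta$ and a short description.

Let $A$ contain each copy $j$ independently with probability $q_j=\kappa U\eta_j\le1$. Put $\mu=\sigma/(20U)$. An *item* is either a copy, or a triple $(j,l,t)$ of a copy, a position $l\le km$ and an integer $|t|\le e^{h/10}$. There are at most $e^h$ items. For a set $T$ of items and a point $\theta'$, define
$$\widehat M(v)=I+\sum_{(j,l,t)\in T}e^{\mu t}a_{jl}a_{jl}^\top+\sum_{j\in A\setminus T}q_j^{-1}e^{-v_j}H_j(\theta').$$
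Here $a_{jl}$ is the normal of the $l$-th test that $j$ performs at $\theta'$, or zero if there is none. Let $\hat v$ minimize
$$\log\det\widehat M(v)+\frac{\|v\|^2}{2\kappa U},\tag{4}$$
and set $M_{A,T}(\theta')=\widehat M(\hat v)$.

**Lemma A.4.** In the setting of Lemma A.2, with probability at least $1/2$ over $A$, there is a set $T$ of at most $8\kappa r(D)$ items such that
$$M_{A,T}(\theta)\approx_{\sigma/2}M',\qquad M_{A,T}(\theta+\zeta)\approx_{1/(10d)}M_{A,T}(\theta)\ \text{ for all safe }\zeta .$$

*Proof.* Put the copies of $A\cap D$ into $T$. The matrix $\sum_{j\in D}e^{-v'_j}H'_j$ is a sum of terms $c\,aa^\top$. Keep each term independently with probability $\kappa c\,a^\top M'^{-1}a\le\kappa\eta_jU\le1$, and divide a kept term by this probability. Its coefficient becomes $1/(\kappa a^\top M'^{-1}a)\in[1/\kappa,\|M'\|]$. Round the coefficient to a power of $e^\mu$, and put the corresponding triple into $T$. By Lemma A.2(2), $\mathbb E|T|\le2\kappa r(D)$.

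Evaluate $\widehat M$ at $\theta$ and $v=v'$. Before rounding, it has mean $M'$. After conjugation by $M'^{-1/2}$, each random summand has norm at most $1/\kappa$. So does each part of the deterministic summand $I$, if we split it into $\kappa$ equal parts. Apply (F2) with $t=\mu/2$, noting that $\kappa t^2/3=\Lambda^2/4800$. Together with Markov's inequality, this shows that with probability at least $1/2$,
$$|T|\le8\kappa r(D)\qquad\text{and}\qquad\widehat M(v')\approx_{2\mu}M'.$$
So such a $T$ exists with probability at least $1/2$ over $A$.

For $j\in A\setminus D$, (F3) and Lemma A.2 give
$$\eta_j\hat v_je^{\hat v_j}=\operatorname{tr}\big(\widehat M(\hat v)^{-1}H_j\big),\qquad\eta_jv'_je^{v'_j}=\operatorname{tr}\big(M'^{-1}H_j\big).$$
Suppose $t=\max_j(\hat v_j-v'_j)$ is positive and attained at $j$. Then $\widehat M(\hat v)\succeq e^{-t-2\mu}M'$. The two equations give $\hat v_j\le e^{2\mu}v'_j$, so $t\le4\mu U$. The symmetric argument bounds $\max_j(v'_j-\hat v_j)$. Since $4\mu U+2\mu\le\sigma/2$, the first claim follows.

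For a safe $\zeta$, Lemma A.2(4) shows that the terms given by triples are unchanged at $\theta+\zeta$. The other terms change by factors $e^{\pm3e^{-h}}$. So (4) changes by at most $3de^{-h}$, uniformly in $v$. By strong convexity, its minimizer moves by at most $(12\kappa Ude^{-h})^{1/2}\le e^{-h/4}$. This gives the second claim. ∎

**Proposition A.5.** Under the density $W/Z$, the probability that $\theta$ is bad is at most $e^{-h}$.

*Proof.* Draw $A$ as above and $u^+$ uniformly from $\mathcal U$. Put $u=u^+-3\sigma\in[1,U]$ and $N(\theta')=e^{u+\sigma}M_{A,T}(\theta')\succeq I$. Define
$$\overline W(\theta)=\mathbb E_{A,u^+}\sum_Te^{-h|T|}\int W(\theta')\,\varphi_{N(\theta')}(\theta-\theta')\det\big(I+e^{-2h}N(\theta')^{-1}H(\theta)\big)^{1/2}d\theta' .$$
We have $\sum_Te^{-h|T|}\le e$. Integrating over $\theta$ first and using Lemma A.1 gives $\int\overline W\le e^2Z$. It therefore suffices to prove $\overline W(\theta)\ge e^{h+2}W(\theta)$ for every bad $\theta$.

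Fix a bad $\theta$. Take $u^+$ from Lemma A.3, apply Lemma A.2 at level $u$, and write $r=r(D)$. Take $A,T$ as in Lemma A.4. Then $N_0=N(\theta)\succeq e^{u+3h}M'$. So under $\varphi_{N_0}$, with probability at least $1/2$, the vector $\zeta$ is safe and satisfies $\zeta^\top N_0\zeta\le4d$. For such $\zeta$ and $\theta'=\theta+\zeta$, Lemma A.4 gives
$$\varphi_{N(\theta')}(\zeta)\ge e^{-1}\varphi_{N_0}(\zeta),\qquad e^{2h}N(\theta')\preceq e^{u^+}M' .$$

Let $v$ equal $v'$ outside $D$ and $u^+$ on $D$. Then
$$\det\big(I+e^{-2h}N(\theta')^{-1}H(\theta)\big)\ge\frac{\det(M'+e^{-u^+}H(\theta))}{\det M'}\ge\frac{\det(I+\sum_je^{-v_j}H_j(\theta))}{\det M'} .$$
Treating the non-fragile and fragile copies of $D$ separately,
$$\tfrac12\sum_j\eta_j(v_j^2-v_j'^2)\le3\sigma r+\tfrac12 .$$
Combining these two bounds with (2),
$$W(\theta')\det\big(I+e^{-2h}N(\theta')^{-1}H(\theta)\big)^{1/2}\ge W(\theta)\exp\Big(\tfrac12\big[F_\theta(v)-F_\theta(v^*)\big]-O(\sigma r)\Big).$$

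The choices of $u^+$, $A$, $T$ and $\zeta$ contribute factors of at least $1/\Lambda$, $1/2$, $e^{-8\sigma r}$ and $1/(2e)$. By Lemma A.3,
$$\overline W(\theta)\ge W(\theta)\exp\big(\Lambda\sigma r/1216-O(\sigma r)\big)\ge e^{h+2}W(\theta)$$
when $C$, and hence $\Lambda$, is large. ∎

**Implications for privacy.** Discarded records do not affect the output, so assume $w_i\ge1/n$. Let $W_t$ be the unnormalized density when record $i$ has weight $t\in[t_0,w_i]$, where $t_0=e^{-h/5}$. Let $P_t$ be the corresponding law.

Put $V_0=2\log(1/\tau)+h\le e^{h/50}$. By (F3), $v_j^*e^{v_j^*}\le km/(\tau^2\eta_j)\le e^{V_0}$, so $v_j^*\le V_0$ everywhere. By the envelope theorem,
$$\psi:=\beta+\partial_t\log W_t=\frac1Q\sum_{j\text{ copy of }i}\Big(\frac{(v_j^*)^2}{4U^2}+\beta\,(1-\text{loss of }j)\Big).$$
Hence $0\le\psi\le\frac13+V_0^2\,\mathbf 1_{\mathrm{bad}}$. For any event $E$,
$$\tfrac d{dt}P_t(E)=\mathbb E_t[\mathbf 1_E\psi]-P_t(E)\,\mathbb E_t\psi .$$
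By Proposition A.5, both terms on the right lie in $[0,\frac13P_t(E)+e^{-h/2}]$. Grönwall's inequality gives, for all $t,t'\in[t_0,w_i]$,
$$P_t(E)\le e^{w_i/3}\big(P_{t'}(E)+e^{-h/2}\big).\tag{5}$$

At weight $t_0$, record $i$ has almost no effect at any point. Adding it cannot decrease $\min F_\theta$. Setting $v_j=V_0$ on its copies shows that the increase is at most $Qkm\,e^{-h}+t_0V_0^2$. It changes $\tilde L$ by at most $t_0$. So deleting it changes $\log W_{t_0}$ by at most $e^{-h/10}\le w_i/20$.

If $P'_t$ denotes the law for an $i$-neighbor, it follows that $P_{t_0}(E)\le e^{w_i/5}P'_{t_0}(E)$. Applying (5) to both datasets,
$$P_{w_i}(E)\le e^{w_i}P'_{w_i}(E)+5e^{-h/2}\le e^{\varepsilon_i}P'_{w_i}(E)+\delta .\qquad∎$$

### A.2 Proofs of Theorems 3.4, 3.5 and 3.6

**Empirical loss.** The discarded records have total weight at most $1$. They account for the additive $1$, and we now omit them.

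Take a ball attaining $\mathrm{OPT}(L)$, and a cube of side $\rho/\sqrt d$ inside it. The procedures contain at most $Q2^{km}$ distinct tests. Each slab $\{|g|\le2\tau\}$ covers at most a fraction $4\tau d/\rho$ of the cube. By the choice of $\tau$, some point $\theta^\circ$ of the cube avoids all the slabs. It satisfies $\|\theta^\circ\|\le2$ and $\tilde L(\theta^\circ)=L(\theta^\circ)\le\mathrm{OPT}(L)$.

Apply Lemma A.2 at $\theta^\circ$ with $u=U$. Item 2 gives $\sum_j\eta_jv'_j\le d$, and so $r(D)\le d+2$. Item 3 with $N=e^{U+3h}M'$ shows that the safe set has volume at least $e^{-d(U+3h)/2}(\det M')^{-1/2}$. Integrating (2) over it,
$$Z\ge\exp\big(-\beta\,\mathrm{OPT}(L)-dU\big).$$
Since $\tilde L\ge L$, inequality (1) gives
$$\Pr\big[L(\hat\theta)>\mathrm{OPT}(L)+t\big]\le e^{2hd+dU-\beta t}\le e^{2dU-\beta t}.$$
This proves Theorem 3.4. ∎

**Population risk.** By (F1), the vector $(\ell_i(\theta))_{i\le n}$ takes at most $(nm+1)^{dk}$ values. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give
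$$\mathbb E\sup_\theta\big|L(\theta)-\|w\|_1R(\theta)\big|\le2\|w\|_2\sqrt{2\log\big(2(nm+1)^{dk}\big)} .$$
Integrating the tail bound of Theorem 3.4 then proves the first claim of Theorem 3.5.

Let $\alpha=\alpha(dk)$. If $\alpha=1$, the second claim is trivial. Otherwise $\|w\|_1=dk/\alpha$ and $\|w\|_2^2\le\alpha\|w\|_1=dk$, so the bound is $\tilde O(\alpha)$. ∎

**Lower bound.** We use Assouad's method. Let $\alpha=\alpha(V)$ and $b=\alpha/40$. For $\omega\in\{\pm1\}^V$, draw one of the shattered points uniformly, and give point $l$ the label $+1$ with probability $\frac12+b\omega_l$. Flipping one sign changes the law of a record by $2b/V$ in total variation and by at most $17b^2/V$ in relative entropy.

We switch the records from one law to the other in two stages. First, at most $V/\alpha^2$ records have $\varepsilon_i>\alpha$. By Pinsker's inequality, switching all of them moves the output law by less than $0.1$ in total variation.

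Second, the remaining budgets are at most $1$ and sum to at most $V/\alpha$. By coupling and privacy, switching one such record moves the output law by at most
$$\frac{2b}V\,(e^{\varepsilon_i}-1+\delta)\le\frac{2b}V\Big(2\varepsilon_i+\frac1n\Big).$$
These terms sum to at most $0.15$.

The total distance is below $1/2$. So for uniform $\omega$, each point is classified against the sign $\omega_l$ with probability at least $1/4$. Each such error adds $2b/V$ to the risk. The expected excess risk is therefore at least $b/2=\alpha/80$. ∎
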